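# Keeping Up with Greedy Budget Allocation: Conditional Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy algorithm of Soma et al. (2014) for budget allocation with nonincreasing influence probabilities. It takes $O(B|E|)$ time for a budget $B$ and an edge set $E$, while later algorithms guarantee $1-1/e-\varepsilon$ in nearly linear time. We ask whether a fast algorithm can also approach the value that the greedy algorithm attains on the given instance.

Under the Strong Exponential Time Hypothesis, it cannot. For every $\beta\in(0,1]$, obtaining $1-1/e+\varepsilon$ times the *greedy value* on instances with $B\le |E|^\beta$ requires $|E|^{1+\beta-o(1)}$ time. Both the ratio and the exponent are tight. The proof makes the greedy algorithm simulate a circuit. The same simulation shows that deciding whether it funds a given source is PSPACE-complete when $B$ is written in binary. We also reduce its running time in the competitor model from $O(B^2|E|)$ to $O(B|E|)$, and prove an unconditional analogue of the lower bound for functions given by an oracle.

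## 1. Introduction

Alon et al. (2012) modeled the division of an advertising budget among media channels by a bipartite graph $G=(S,T;E)$ of sources and targets. An *allocation* $b\in\mathbf Z_+^S$ is feasible if $b(s)\le c(s)$ for given capacities $c$, and $\sum_s b(s)\le B$. Source $s$ makes $b(s)$ trials, and its $i$th trial activates each neighbor independently with probability $p_s^{(i)}$. Writing $\Gamma$ for neighborhoods, the objective is

$$f(b)=\sum_{t\in T}(1-\phi(t)),\qquad \phi(t)=\prod_{s\in\Gamma(t)}\prod_{i=1}^{b(s)}\bigl(1-p_s^{(i)}\bigr).$$

Soma et al. (2014) placed this problem within submodular maximization over the integer lattice. For probabilities that are nonincreasing in $i$, their Algorithm 2, which we call GREEDY, starts from $b=0$ and repeats the following step $B$ times. It gives one unit to an unsaturated source that maximizes

$$\Delta(s)=p_s^{(b(s)+1)}\sum_{t\in\Gamma(s)}\phi(t).$$

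Ignoring isolated nodes, this takes $O(B|E|)$ arithmetic operations, and the result is a $(1-1/e)$-approximation. The ratio is optimal unless P = NP (Feige, 1998). The running time, however, leaves three questions.

1. *The factor $B$.* The time is quadratic when $B$ is comparable to $|E|$. If all probabilities are 1, a bucket queue removes the factor $B$. In general, Soma et al. use lazy evaluation (Minoux, 1978) as a heuristic. Can some implementation provably do better?

2. *The value of the solution.* Thresholding (Badanidiyuru & Vondrák, 2014; Soma & Yoshida, 2018) and sampling (Mirzasoleiman et al., 2015) save time while keeping the worst-case ratio up to $\varepsilon$. But greedy solutions are often much better than this ratio, provably so on random coverage instances (Balkanski et al., 2026). Can a fast algorithm obtain, say, 99% of the greedy value on every instance?

3. *The competitor.* For their model with a competitor, Soma et al. obtain $O(B^2|E|)$ time. Is the second factor $B$ needed?

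### Our Contribution

Call a feasible allocation *$\alpha$-competitive* if its value is at least $\alpha$ times that of GREEDY under its worst tie-breaking. The Strong Exponential Time Hypothesis (SETH) states that for every $\gamma>0$ there is a $d$ such that $d$-SAT on $n$ variables has no $O(2^{(1-\gamma)n})$-time algorithm (Impagliazzo & Paturi, 2001). Throughout, including in SETH, algorithms may be randomized with error probability at most $1/3$.

- Our main result answers the second question. Under SETH, for all $\beta\in(0,1]$ and $\varepsilon,\delta>0$, no $O(|E|^{1+\beta-\delta})$-time algorithm finds a $(1-1/e+\varepsilon)$-competitive allocation on instances with $B\le|E|^\beta$. In contrast, the ratio $1-1/e-\varepsilon$ takes nearly linear time, and the ratio $1$ takes $O(|E|^{1+\beta})$ time.

- For computing the greedy allocation itself, the same conditional bound holds for every $\beta>0$. Even if all probabilities are $1/2$, deciding whether GREEDY funds a given source is PSPACE-complete for a budget written in binary. It is undecidable whether the source is funded under some budget.

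- In the competitor model with nonincreasing probabilities and unit costs, we compute the greedy allocation in $O(B|E|)$ operations. The lower bounds above apply there as well.

- For monotone submodular functions given by an oracle, we prove unconditionally that being $(1-1/e+\varepsilon)$-competitive takes $\Omega(B|S|)$ queries. This holds for $3\log_2|S|\le B\le |S|/C$, where $C$ depends only on $\varepsilon$.

We know of no earlier superlinear lower bound for competing with GREEDY. The closest result is that of Jiang et al. (2026): deterministic algorithms need $\Omega(|S|^{4/3})$ oracle queries to guarantee exactly $1-1/e$ of the optimum when $B=\lfloor|S|^{2/3}\rfloor$. As they observe, sampling attains that ratio in expectation with nearly linearly many queries. Our benchmark is different, our bounds allow randomization, and our main bound concerns explicitly given graphs.

The idea of making an optimization algorithm carry out a computation has been used for the simplex method (Disser & Skutella, 2015; Fearnley & Savani, 2015), $k$-means (Roughgarden & Wang, 2016), and online gradient descent (Chatziafratis et al., 2019). Those results concern predicting what the algorithm does. Our main result also rules out reaching a comparable value by any other method. In our instances, GREEDY first solves SAT by splitting the variables as in Williams (2005). It then uses the satisfying assignment to solve a hard coverage instance of Feige (1998). The size blow-up of probabilistically checkable proofs usually obstructs SETH-based inapproximability (Abboud et al., 2017). It is harmless here, because the search runs over the original variables.

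Section 2 describes the simulation, and Section 3 derives the lower bounds from it. Section 4 gives the matching algorithms, and Section 5 treats the oracle model. Three proofs are deferred to the appendix.

## 2. Circuit Simulation by the Greedy Algorithm

In Sections 2 and 3, every source has capacity $B$ and one probability $p_s$ for all its trials, given once in the input. Thus probabilities are nonincreasing and capacities never bind. Ties may be broken arbitrarily.

### 2.1. Loop Circuits

A *loop circuit* has gates $1,\dots,L$ and wires, each leading from a *producer* gate to a different *consumer* gate. A wire is *forward* if its producer has the smaller index. Otherwise it is a *feedback* wire and has an initial bit. There are two kinds of gates.

- An *ordinary* gate has at most two inputs and at most two outputs, and its output bits are a function of its input bits. It is a *sink* if it has one input and no output.
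- A *free* gate has no input and one output, on which it may write either bit.

An *execution* consists of rounds $r=0,1,\dots$, each evaluating gates $1,\dots,L$ in order. A feedback wire passes its bit to the next round. Using copy gates for fan-out, any Boolean circuit that repeatedly updates a register becomes a loop circuit of linear size.

### 2.2. The Instance

Fix integers $W\ge2$, $\kappa\ge1$ and $j_0\in\{0,\dots,L\}$. Put $\Lambda=20\kappa L$, fix an integer $u\ge3\Lambda$, and define

$$\theta=1-1/W,\qquad M=uW,\qquad H_j=M+20\kappa(j_0-j)+10\kappa .$$

The numbers $H_j$ decrease in steps of $20\kappa$, and

$$M-\Lambda+10\kappa\le H_j\le M+\Lambda-10\kappa\qquad(1\le j\le L).\tag{1}$$

The targets form the following disjoint groups.

- Each wire $w$ has groups $X_w^0$ and $X_w^1$ of $\kappa W$ targets each. As an exception, if $w$ is a feedback wire with initial bit $x$, then $|X_w^{1-x}|=\kappa(W-1)$.
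- Each gate $j$ has a *clock group* $C_j$ of $H_j-d_j\kappa W$ targets, where $d_j\le4$ is the number of wires incident to $j$.

Gate $j$ has one *gate source* for each assignment $x$ of bits to its wires that the gate permits. This source has probability $1/W$. It is adjacent to all of $C_j$, all of $X_w^{x(w)}$ for each input $w$, and all of $X_w^{1-x(w)}$ for each output $w$.

Informally, a producer writes $x$ by making a trial on $X_w^{1-x}$. The consumer then prefers the fresher group $X_w^x$. Each group receives one trial per round on average, so after rescaling by $\theta^{-1}$ the instance is ready for another round.

An *extension* of this instance adds sources, targets, and edges that have at least one new endpoint. A *state* of a run is the situation between two iterations. Its *position* is $(r,j)$, with $1\le j\le L$, if gate sources have been chosen $rL+j-1$ times in total. In such a state, the *score* of any source is

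$$\sigma(s)=W\theta^{-r}\Delta(s),$$

and GREEDY chooses a source of highest score.

For a target $t$ in one of the groups, let $\phi_0(t)=\theta^{h}$, where $h$ is the number of trials that gate sources have made on $t$. The *mass* of a group is the sum of $\theta^{-r}\phi_0(t)$ over its targets. The *nominal score* of a gate source is the total mass of its adjacent groups. A state is *calm* if the score of every gate source differs from its nominal score by less than $\kappa/2$. If nothing is added to the instance, the two scores coincide.

**Theorem 2.1.** *Run GREEDY on an extension. Consider a state with position $(r,j)$, and suppose that all earlier states were calm.*

*(a) The gate sources chosen so far, in order, form an execution of the circuit up to but excluding gate $j$ of round $r$.*

*(b) Let $w$ be a forward wire. Before its producer is evaluated in round $r$, both its groups have $\phi_0=\theta^r$. After the producer writes $x$, we have $\phi_0=\theta^r$ on $X_w^x$ and $\phi_0=\theta^{r+1}$ on $X_w^{1-x}$. After the consumer is evaluated, both groups have $\phi_0=\theta^{r+1}$.*

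*(c) If gate $j$ is free, its two sources have equal nominal scores.*

*(d) If the present state is also calm, the highest score of a gate source lies strictly between $H_j-5\kappa$ and $H_j+5\kappa$. In particular, it exceeds $M-\Lambda$.*

The proof is in Appendix A.

## 3. Applications of the Simulation

### 3.1. Computing the Greedy Allocation

**Theorem 3.1.** *Assume SETH and let $\beta,\delta>0$. No algorithm computes a possible output of GREEDY in $O(|E|^{1+\beta-\delta})$ time on all instances with $B\le|E|^\beta$, even if every $p_s$ is $1/2$ or $1$.*

Let $\Phi$ be a CNF formula with $m$ clauses, and split its variables into $a\in\{0,1\}^{n_1}$ and $y\in\{0,1\}^{n_2}$, where $n_1,n_2\ge1$. We also read $a$ as an integer. Build a loop circuit of polynomial size that keeps $a$ on feedback wires, starts with $a=0$, and does the following in each round.

1. For each clause $i$, it writes on a forward wire $z_i$ whether $a$ satisfies that clause. These gates are $1,\dots,j_0$.
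2. It consumes the wires $z_i$ by sinks, and free gates write bits on forward wires $y_1,\dots,y_{n_2}$.
3. It keeps $a$ if $\Phi(a,y)=1$, and otherwise replaces $a$ by $a+1 \bmod 2^{n_1}$.

Further gates that do not affect $a$ may follow. Put $D=2m+n_2$ and require $\kappa>2D$. Extend the instance by two kinds of sources.

- The *pacer* has probability $1/W$ and is adjacent to $M-1$ new targets. Let $P$ be a set of $u-D$ of these.
- For each $v\in\{0,1\}^{n_2}$, the *detector* $s_v$ has probability 1. It is adjacent to $P$ and to exactly $D$ other targets. Two of these lie in $X_{z_i}^1$ for each clause $i$ that $v$ does not satisfy. The rest lie in the groups $X_{y_l}^{v_l}$, at least one in each.

The circuit tries one value of $a$ per round, and the maximization step of GREEDY tests all values of $y$ at once. The next lemma, proved in Appendix B, makes this precise.

**Lemma 3.2.** *Run GREEDY on this extension with an unlimited budget.*

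*(a) Every state is calm.*

*(b) In round $r$, a pacer that has been chosen $r+1$ times has score below $M-\Lambda$. Hence it is chosen at most $r+1$ times in rounds $0,\dots,r$.*

*(c) If $\Phi$ is unsatisfiable, no detector is chosen.*

*(d) Otherwise, let $a^*$ be the least value of $a$ that extends to a satisfying assignment. A detector $s_v$ with $\Phi(a^*,v)=1$ is chosen in round $a^*$, and this is the only choice of a detector. From then on, all detectors have score at most $M-\Lambda$, and $(a,y)=(a^*,v)$ in every round.*

*Proof of Theorem 3.1.* We may assume $\delta<\beta$. Fix a rational $\beta'\in(\beta-\delta,\beta)$. Given a $d$-CNF formula on $n$ variables, which has $O(n^d)$ distinct clauses, set

$$n_2=\lceil n/(1+\beta')\rceil,\qquad n_1=n-n_2\le\beta'n_2.\tag{2}$$

Take $W=2$, $\kappa=2D+1$, $u=3\Lambda$ and $B=2^{n_1}(L+1)$. By Lemma 3.2, some detector is funded if and only if $\Phi$ is satisfiable. Moreover,

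$$2^{n_2}\le|E|\le2^{n_2}\mathrm{poly}(n),\qquad B\le2^{n_1}\mathrm{poly}(n),\tag{3}$$

and the instance can be built in $2^{n_2}\mathrm{poly}(n)$ time. Thus $B\le|E|^\beta$ for large $n$. The supposed algorithm would solve $d$-SAT in $2^{n(1+\beta-\delta)/(1+\beta')}\mathrm{poly}(n)$ time. The coefficient of $n$ in the exponent is less than 1 and independent of $d$, contradicting SETH. □

### 3.2. Competing with the Greedy Value

Theorem 3.1 leaves open that a different allocation of the same quality is easy to find. Our main theorem excludes this.

**Theorem 3.3.** *Assume SETH, and let $\beta\in(0,1]$ and $\varepsilon,\delta>0$, with $\varepsilon<1/(2e)$. No $O(|E|^{1+\beta-\delta})$-time algorithm distinguishes the following two cases on instances with $B\le|E|^\beta$.*

- *Every run of GREEDY attains $f(b)\ge(1-\varepsilon)|T|$.*
- *Under every feasible allocation, at most $(1-1/e+\varepsilon)|T|$ targets have a funded neighbor.*

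*This holds even if the probabilities $p_s$ take only three values, each a rational number with $O(\log|E|)$ bits.*

**Corollary 3.4.** *Assume SETH, and let $\beta\in(0,1]$ and $\varepsilon,\delta>0$. No $O(|E|^{1+\beta-\delta})$-time algorithm finds a $(1-1/e+\varepsilon)$-competitive allocation on all instances with $B\le|E|^\beta$.*

*Proof.* We may assume $\varepsilon\le1/e$ and $\delta<\beta$. Run such an algorithm on the instances of Theorem 3.3 for $\varepsilon/3$, and count the targets with a funded neighbor. The count takes linear time and is at least $f(b)$. It separates the two cases, because $(1-1/e+\varepsilon)(1-\varepsilon/3)>1-1/e+\varepsilon/3$. □

We use the hardness of maximum coverage in the following form.

**Theorem 3.5** (Feige, 1998; Ezra et al., 2024, Proposition 3.2). *Fix $\eta\in(0,1/e)$. From a CNF formula $\Phi$, one can compute in polynomial time an integer $k$, a set $U$, and subsets $V_1,\dots,V_N\subseteq U$ of size $|U|/k$ with the following properties.*

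*(a) If $\Phi$ is satisfiable, some $k$ of the subsets partition $U$. Such a partition is computable in polynomial time from $\Phi$ and any satisfying assignment.*

*(b) If $\Phi$ is unsatisfiable, then for every $x$, any $x$ of the subsets cover at most $(1-e^{-x/k}+\eta)|U|$ elements.*

Ezra et al. state (b) for $x/k$ up to an arbitrary constant. This suffices, since (b) is trivial for $x/k\ge\ln(1/\eta)$. The second sentence of (a) records that the completeness proof is constructive. The PCP reduction to 3SAT-5 maps satisfying assignments to satisfying assignments in polynomial time, that is, it is a Levin reduction (see Arora & Barak, 2009). The partition then consists of the sets indexed by the honest provers' answers.

**Construction.** Fix $\eta\le\varepsilon/4$ with $1/\eta$ an integer, and apply Theorem 3.5 to $\Phi$. Append two steps to the circuit of Section 3.1.

4. From $(a,y)$, compute bits on forward wires $o_1,\dots,o_N$. Whenever $\Phi(a,y)=1$, the sets $V_i$ with $o_i=1$ are to partition $U$. Let $j_1$ be the last gate of this step.
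5. Consume the wires $o_i$ by sinks.

By Theorem 3.5(a), $L$ is polynomial in the size of $\Phi$. Set

$$R=2^{n_1},\quad W=R/\eta,\quad \kappa=2D+10L/\eta,\quad K=\kappa W,$$

and let $u$ be the least multiple of $|U|/k$ that is at least $3\Lambda$. Replicate all elements of $U$ equally often, so that $|V_i|=u$ and $|U|=ku$.

Extend the instance of Section 3.1 by $K$ disjoint copies of $U$ as new targets. For each copy $\ell$ and each $i\le N$, add a *coverage source* $s_{\ell,i}$. It is adjacent to the $\ell$th copy of $V_i$ and to the $\ell$th of the $K$ targets in $X_{o_i}^1$. All coverage sources have the same probability $\rho$. With

$$Y_r=\rho W(u\theta^{-r}+1),$$

we choose $\rho$ so that

$$|Y_R-(H_{j_1}-10\kappa)|\le1.\tag{4}$$

Since $\theta^R\ge1-R/W=1-\eta$, a suitable $\rho$ with $O(\log M)$ bits exists. It can be found in polynomial time by approximating $\theta^R$ through repeated squaring. From $j_0<j_1<L$ and (1) we get $M-\Lambda<Y_R<M$, and therefore

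$$1>\rho\ge\theta^R\cdot\frac{M-\Lambda}{M}\cdot\frac{u}{u+1}\ge1-3\eta\ge\frac12 .$$

Finally, let

$$B=Kk+(R+1)(L+1)+1 .$$

Then $B\le Kk+5RL\le(1+\eta)Kk$. The clock groups contain at most $2LM$ targets, the wire groups at most $4L\kappa W\le M$, and the pacer has fewer than $M$ neighbors. So at most $4LM\le\eta Kku$ targets lie outside the copies of $U$, and

$$Kku\le|T|\le(1+\eta)Kku.\tag{5}$$

**Lemma 3.6.** *If $\Phi$ is satisfiable, every run of GREEDY attains $f(b)\ge(1-4\eta)|T|$.*

*Proof.* Until a coverage source is chosen, the run is one of those described by Lemma 3.2. During this period, Theorem 2.1(b) shows that every coverage source has score at most $Y_r$ in round $r$. For $r<R$,

$$Y_r\le Y_{R-1}=Y_R-\rho u\theta^{-R}<M-u/2<M-\Lambda .$$

At a position $(R,j)$ with $j\le j_1$, (4) gives $Y_R<H_j-5\kappa$. By Theorem 2.1(d), no coverage source is chosen before the position becomes $(R,j_1+1)$.

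Consider the first state with this position. Since $R>a^*$, the wires $o_i$ describe a partition of $U$. Call $s_{\ell,i}$ *good* if $o_i=1$. The scores are as follows.

- Each of the $Kk$ good sources has score $Y_R$, by Theorem 2.1(b).
- Each other coverage source has score $Y_R-\rho$, for the same reason.
- Each gate source has score below $H_{j_1+1}+5\kappa=H_{j_1}-15\kappa<Y_R$.
- Each detector has score at most $M-\Lambda<Y_R$.

Scores do not increase within a round. The good sources and the pacer have pairwise disjoint neighborhoods. So while only these are chosen, an unchosen good source keeps the score $Y_R$, and a chosen one has score $(1-\rho)Y_R$. It follows that GREEDY chooses only unchosen good sources and the pacer, until all good sources are funded. By Lemma 3.2(b) and $Y_R>M-\Lambda$, the pacer is chosen at most $R+1$ times in total up to that point.

At most $(R+1)L$ units went to gate sources and one unit to a detector, so the budget suffices for all good sources. They reach every target in every copy of $U$. Hence $f(b)\ge\rho Kku\ge(1-4\eta)|T|$ by (5). □

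**Lemma 3.7.** *If $\Phi$ is unsatisfiable, then under every feasible allocation at most $(1-1/e+3\eta)|T|$ targets have a funded neighbor.*

*Proof.* Let $x_\ell$ be the number of funded coverage sources of copy $\ell$. Then $\sum_\ell x_\ell\le(1+\eta)Kk$. By Theorem 3.5(b) and Jensen's inequality, the number of targets in question is at most

$$\eta Kku+ku\sum_{\ell=1}^K\bigl(1-e^{-x_\ell/k}+\eta\bigr)\le Kku\bigl(1-e^{-1-\eta}+2\eta\bigr)\le(1-1/e+3\eta)|T|.\qquad\square$$

*Proof of Theorem 3.3.* Assume $\delta<\beta$ and split the variables as in (2). Since $\beta\le1$, we have $n_1\le n_2$. The numbers $L,\kappa,u,k,N$ are polynomial in $n$, while $W,M,K,B$ are at most $2^{n_1}\mathrm{poly}(n)$. Also,

$$|E|\le4L(M+\Lambda)+M+2^{n_2}u+KN(u+1).$$

Thus (3) holds, and the construction takes $2^{n_2}\mathrm{poly}(n)$ time. The probabilities are $1/W$, $\rho$ and $1$. By Lemmas 3.6 and 3.7, distinguishing the two cases decides $\Phi$. The calculation in the proof of Theorem 3.1 now contradicts SETH. □

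We add two remarks. First, every comparison of scores on which the proof relies has a margin of at least $1/2$, and scores are $O(M)$. So GREEDY needs only $O(\log|E|)$ bits of precision to succeed, and its advantage does not come from exact real arithmetic. Second, the proof is unchanged if detectors and coverage sources have capacity 1. The theorem therefore also holds when all probabilities $p_s^{(i)}$ must be listed in the input.

### 3.3. Other Applications

The running time of GREEDY is only pseudo-polynomial. The simulation shows that its allocation cannot be computed in time polynomial in $|E|$ and $\log B$, unless P = PSPACE.

**Theorem 3.8.** *Let all probabilities be $1/2$ and all capacities be $B$, and break ties by a fixed order.*

*(a) Given $G$, a source $s$, and $B$ in binary, it is PSPACE-complete to decide whether GREEDY funds $s$.*

*(b) Given $G$ and $s$, it is undecidable whether GREEDY funds $s$ for some $B$.*

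*Proof.* (a) The current allocation occupies polynomial space. Each $\Delta(s)$ is a sum of at most $|T|$ powers of two, whose exponents can be stored in binary. Two such sums can be compared by merging equal powers and then comparing the sorted exponents. Hence the problem is in PSPACE.

For hardness, take a polynomial-space Turing machine and an input, with configurations encoded by $q$ bits. Build a loop circuit that performs one step per round and leaves halting configurations unchanged. Let one sink read whether the configuration is accepting, and let $s$ be its source for the bit 1. Apply Theorem 2.1 with $W=2$, $\kappa=1$, $u=3\Lambda$ and $B=2^qL$. Then $s$ is funded exactly when the machine accepts.

(b) We reduce from halting of two-counter machines started with zero counters (Minsky, 1967). Take $W=2$, $\kappa=9$ and $u=3\Lambda$. The circuit stores the control state and performs one instruction per round. For each counter, add a set $Q$ of four new targets and a set $Q'$ of three. If the counter has value $\nu$ at the start of round $r$, we maintain

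$$\phi=2^{-r-\nu}\text{ on }Q,\qquad\phi=2^{-r}\text{ on }Q'.$$

The zero test is a free gate. Its source for "zero" is also adjacent to $Q$, and its source for "nonzero" is also adjacent to $Q'$. These edges add $4\cdot2^{-\nu}$ and $3$ to the respective scores. By Theorem 2.1(c), "zero" is chosen exactly when $\nu=0$.

The circuit then computes the change $g\in\{-1,0,1\}$ of the counter, where $g\ge0$ if $\nu=0$. To restore the invariant, the round must contain $1+g$ trials on $Q$ and one on $Q'$. The test has not exceeded either number, and at most two trials on $Q$ and one on $Q'$ remain. Three sinks supply them on demand: their sources for the bit 1 are also adjacent to $Q$, $Q$ and $Q'$, respectively.

The new edges change each score by at most $4<\kappa/2$, so by induction all states are calm. A final sink reads whether the machine has halted, and $s$ is its source for the bit 1. □

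## 4. Matching Algorithms

The exponent in Corollary 3.4 is attained by GREEDY itself. The ratio is attained, up to $\varepsilon$, by the threshold algorithm of Badanidiyuru & Vondrák (2014), applied to the set of all trials. That algorithm returns a $(1-1/e-\varepsilon)$-approximation after $O(\varepsilon^{-1}\log(B/\varepsilon))$ passes. Each pass takes the trials whose marginal return reaches the current threshold.

With nonincreasing probabilities, a pass computes $\sum_{t\in\Gamma(s)}\phi(t)$ once per source. It rescales this sum after each trial that it takes, and updates the targets when it leaves the source. The total time is $O(B+\varepsilon^{-1}|E|\log(B/\varepsilon))$, which is nearly linear for $B\le|E|$.

We now turn to the competitor model of Soma et al. (2014, Section 3.2). For $k\le B$, let $\lambda_{t,k}$ be the probability that the competitor's first success on $t$ occurs at step $k$. Let $\lambda_{t,B+1}$ be the remaining probability. From step $k$ on, the advertiser's trials succeed with probabilities $q_s^{(i)}$ in place of $p_s^{(i)}$. Thus $f(b)=|T|-\sum_t\sum_{k=1}^{B+1}\mu_t(k)$, where

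$$\mu_t(k)=\lambda_{t,k}\prod_{s\in\Gamma(t)}\ \prod_{i\le b(s),\,i<k}\bigl(1-p_s^{(i)}\bigr)\prod_{k\le i\le b(s)}\bigl(1-q_s^{(i)}\bigr).\tag{6}$$

The second factor $B$ in their bound comes from summing over $k$ in every iteration. One partial sum per edge turns out to be enough.

**Theorem 4.1.** *In the competitor model with unit costs and nonincreasing $p_s^{(i)}$ and $q_s^{(i)}$, the greedy allocation can be computed with $O(B|E|)$ arithmetic operations.*

*Proof.* Compute all $\lambda_{t,k}$ in $O(B|E|)$ operations. For the first $B$ terms of each sequence $1-p_s^{(i)}$ and $1-q_s^{(i)}$, tabulate prefix products of the nonzero terms and prefix counts of the zero terms. A product over a range then costs $O(1)$, so one value of (6) costs $O(|\Gamma(t)|)$.

Let $Z_t(j)=\sum_{k\le j}\mu_t(k)$. We store $Z_t(B+1)$ for each target and $Z_t(b(s)+1)$ for each edge $(s,t)$. For a source $s$, put $i=b(s)+1$, $p=p_s^{(i)}$ and $q=q_s^{(i)}$. Its next trial multiplies $\mu_t(k)$ by $1-q$ for $k\le i$, and by $1-p$ for $k>i$. Its marginal return is therefore

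$$\sum_{t\in\Gamma(s)}\Bigl(qZ_t(i)+p\bigl(Z_t(B+1)-Z_t(i)\bigr)\Bigr),$$

and a best source is found in $O(|E|)$ operations. When $s$ is chosen, each stored value $Z_t(j)$ with $t\in\Gamma(s)$ becomes

$$\begin{cases}(1-q)Z_t(j)&\text{if }j\le i,\\ (1-q)Z_t(i)+(1-p)\bigl(Z_t(j)-Z_t(i)\bigr)&\text{if }j>i,\end{cases}$$

in terms of the old values. Finally, we add the new $\mu_t(i+1)$ to the value stored at each edge $(s,t)$. These updates cost $O(\sum_{t\in\Gamma(s)}|\Gamma(t)|)=O(|E|)$. □

A competitor with no budget gives back the basic model. So Theorem 3.1 and Corollary 3.4 show that, under SETH, this bound has no further polynomial improvement.

## 5. Lower Bound in the Oracle Model

Theorem 2.4 of Soma et al. runs the greedy rule on any monotone submodular function with diminishing marginal returns, using $O(B|S|)$ evaluations. Here the analogue of Corollary 3.4 needs no hypothesis, and it holds already for unit capacities.

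**Theorem 5.1.** *For every $\varepsilon>0$ there is a $C$ with the following property. Let $n=|S|\ge2$ and $3\log_2n\le B\le n/C$. Suppose that an algorithm finds a $(1-1/e+\varepsilon)$-competitive set with probability at least $2/3$ for every monotone submodular $f:2^S\to\mathbf R_+$. Then it makes more than $Bn/C$ evaluations in the worst case.*

The proof, in Appendix C, hides a good set in the manner of Nemhauser & Wolsey (1978). A small perturbation then reveals this set one element at a time.

## 6. Conclusion

Under SETH, and for budgets up to the size of the graph, an algorithm that is polynomially faster than GREEDY cannot guarantee a constant fraction of the greedy value above $1-1/e$. In this sense the $O(B|E|)$ bound of Soma et al. is tight. Their $O(B^2|E|)$ bound for the competitor model can be lowered to the same level.

Our instances are artificial, and they depend on marginal returns whose relative differences are roughly $1/B$. It remains open which natural classes of instances allow the greedy value to be reached in nearly linear time.

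## A. Proof of Theorem 2.1

Statement (a) holds initially. We show that (a) implies (b)–(d) in the same state, and that an iteration from a calm state preserves (a).

Assume (a). A trial by a gate source multiplies the mass of each adjacent group by $\theta$. The start of a new round divides all masses by $\theta$. The table gives the masses of the two groups of a wire, in units of $\kappa W$. Where they differ, the larger belongs to $X_w^x$, where $x$ is the bit that the wire carries.

| Wire | Start of round | After its first gate | After its second gate |
|---|---|---|---|
| forward | $1,\ 1$ | $1,\ \theta$ (producer) | $\theta,\ \theta$ (consumer) |
| feedback | $1,\ \theta$ | $\theta,\ \theta$ (consumer) | $\theta,\ \theta^2$ (producer) |

The start column is correct in round 0 by the choice of group sizes. The other columns follow because a producer that writes $x$ makes a trial on $X_w^{1-x}$, and a consumer that reads $x$ makes one on $X_w^x$. Dividing the last column by $\theta$ gives the start column again, so the table holds in every round. Since $\phi_0$ is constant on each group, the first row proves (b). Similarly, $C_i$ has mass $|C_i|$ before gate $i$ is evaluated in the current round, and $\theta|C_i|$ afterwards.

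Let $i\ge j$. Gate $i$ has not yet been evaluated in this round, so each group of an incident wire has mass $\kappa W$ or $\kappa W-\kappa$. The nominal scores of its sources therefore lie in $[H_i-4\kappa,H_i]$.

Let $i<j$. By (1) and $W\ge2$, we have $|C_i|/W\ge u-\Lambda/2-4\kappa$. The nominal scores of the sources of gate $i$ are therefore at most

$$H_i-|C_i|/W\le M+\tfrac32\Lambda-u-6\kappa<M-\Lambda .$$

In a calm state, these bounds and (1) show that every source of gate $j$ has a higher score than every source of another gate. They also give (d).

Each output wire of gate $j$ has two groups of equal mass at this moment, which gives (c). On each input wire, the group indexed by the current bit is heavier than the other by $\kappa$. So if gate $j$ is ordinary, the source that reads all inputs correctly leads the others by at least $\kappa$ in nominal score. Deviations below $\kappa/2$ cannot cancel this lead. Hence, if GREEDY next chooses a gate source, that choice is a valid evaluation of gate $j$. Any other choice leaves the position and $\phi_0$ unchanged. In both cases (a) is preserved. □

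## B. Proof of Lemma 3.2

*Before a detector is chosen.* The pacer shares no target with a gate source, so all states in this period are calm. Suppose that round $r$ starts with $a=r\bmod2^{n_1}$, with the pacer chosen $r$ times, and with no detector chosen. This is true for $r=0$.

The pacer has score $M-1$. A detector has $u$ neighbors, each with $\phi\le\theta^r$, so its score is at most $uW=M$. At positions $(r,j)$ with $j\le j_0$, some gate source has score above $H_{j_0}-5\kappa=M+5\kappa$. Hence gates $1,\dots,j_0$ are evaluated first.

At position $(r,j_0+1)$, all gate sources have score below $H_{j_0+1}+5\kappa=M-5\kappa$. By Theorem 2.1(b), each neighbor of $s_v$ contributes $W$ to its score, except that a neighbor in $X_{z_i}^1$ contributes $W-1$ when $z_i=0$. Therefore

$$\sigma(s_v)=M-2\cdot\#\{\text{clauses violated by }(a,v)\}.$$

If $a$ extends to a satisfying assignment, GREEDY chooses a detector $s_v$ with $\Phi(a,v)=1$. Otherwise it chooses the pacer. In the latter case the pacer's score drops to $\theta(M-1)<M-u$, and every detector's score drops to at most $M-(u-D)$. Both values are below $M-\Lambda$. So only gate sources are chosen in the rest of the round, and $a$ is incremented. The supposition then holds for $r+1$. This proves (c), and shows that for satisfiable $\Phi$ the first detector is chosen in round $a^*$.

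*After a detector $s_v$ is chosen.* All its neighbors now have $\phi=0$. Exactly $D$ of them are adjacent to gate sources, and they lie in groups of forward wires, where $\theta^{-r}\phi_0\le1$ by Theorem 2.1(b). So, as long as no further detector is chosen, scores deviate from nominal scores by at most $D<\kappa/2$, and all states are calm.

Since $\phi=0$ on $P$, every detector has score at most $DW\le M-\Lambda$. By Theorem 2.1(d), no detector is chosen again. This proves (a).

Consider the free gate that writes $y_l$. Its source for the bit $v_l$ is adjacent to $X_{y_l}^{1-v_l}$, which $s_v$ did not touch. Its other source is adjacent to $X_{y_l}^{v_l}$, where at least one target has $\phi=0$. By Theorem 2.1(c), the first source has the higher score. Thus $y=v$ in round $a^*$ and in all later rounds, and the circuit keeps $a=a^*$. This proves (d).

Finally, a pacer that has been chosen $r+1$ times has score at most $\theta(M-1)<M-\Lambda$ in round $r$. Together with Theorem 2.1(d), this proves (b). □

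## C. Proof of Theorem 5.1

Assume $\varepsilon\le1/e$, and put $\eta=\varepsilon/5$, $\xi=1-1/B$ and $h=\lceil\eta B\rceil$. A large $C$ forces $n$ and $B$ to be large. So we may assume $B\le n/2$, $h\le2\eta B$ and $1-\xi^B\le1-1/e+\eta$.

*The function.* Choose distinct elements $s_1,\dots,s_B$ uniformly at random. Let $O_i=\{s_1,\dots,s_i\}$ and $O=O_B$. Define

$$g(y)=\begin{cases}\xi^y&0\le y\le h,\\ \xi^h\bigl(1-(y-h)/B\bigr)&h\le y\le B,\end{cases}\qquad F(A)=\min\bigl\{1-g(|A\cap O|)\,\xi^{|A\setminus O|},\ 1-\eta\bigr\}.$$

The function $g$ is nonnegative, decreasing and convex, and $g(y+1)\le\xi g(y)$. Hence the first term in the minimum has nonnegative, nonincreasing marginal returns, and $F$ is monotone and submodular. Moreover,

$$F(A)=\min\{1-\xi^{|A|},1-\eta\}\quad\text{if }|A\cap O|\le h\text{ or }|A|\ge B\ln(1/\eta).\tag{7}$$

Let $I(A)=1$ if $A\in\{O_1,\dots,O_B\}$ and $I(A)=0$ otherwise, and set

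$$f(A)=F(A)+\frac{\eta}{n^2+1}\Bigl(|A|(2n-|A|)+I(A)\Bigr).$$

The quadratic term has first differences at least $1$ and second differences $-2$. The function $I$ has first differences at least $-1$ and second differences at most $2$. So $f$ is monotone and submodular, and $F\le f\le F+\eta$.

At $O_i$, the element $s_{i+1}$ maximizes the marginal return of $F$ and is the only one that makes $I=1$. The greedy rule therefore returns $O$, and $f(O)\ge1-2\eta$. A feasible set with $|A\cap O|\le h$ has $f(A)\le1-1/e+2\eta$, so it is not $(1-1/e+\varepsilon)$-competitive.

*A simulated oracle.* By averaging, it suffices to consider a deterministic algorithm with at most $Bn/C$ queries. Count its output as a last query, so that there are $Q\le2Bn/C$ queries.

The simulation keeps a number $\ell$ of revealed elements, initially 0, with $O_0=\emptyset$. It answers as if (7) always held and as if $I$ were 1 only on $O_1,\dots,O_{\ell+1}$. A *guess* is a query $O_\ell\cup\{s\}$ with $s\notin O_\ell$. After a correct guess, or after $\lfloor n/4\rfloor$ wrong guesses at the current $\ell$, the simulation reveals $s_{\ell+1}$ and increments $\ell$. It stops if $\ell>h/2$.

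Given the history, $(s_{\ell+1},\dots,s_B)$ is a uniform sequence of distinct elements outside $O_\ell$, conditioned on $s_{\ell+1}$ avoiding at most $n/4$ elements. This condition has probability at least $1/2$, so it raises the probability of any event by a factor of at most 2. We bound three bad events.

1. *The simulation stops.* A guess is correct with probability at most $4/n$, and wrong guesses cause at most $8Q/n$ increments. So the final $\ell$ has expectation at most $12Q/n$. By Markov's inequality, the event has probability at most $24Q/(nh)\le48/(C\eta)$.

2. *Some query equals $O_i$ with $i\ge\ell+2$.* For one query, this has probability at most $2/\binom{n-\ell}{2}\le32/n^2$. The total is at most $64/C$.

3. *Some query of size below $B\ln(1/\eta)$ contains more than $h/2$ of $s_{\ell+1},\dots,s_B$.* For one query, a union bound over sets of indices gives probability at most
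$$2\cdot2^B\bigl(2B\ln(1/\eta)/n\bigr)^{\eta B/2}\le2^{1-B}\le2/n^3$$
when $C$ is large. The total is at most $4/C$.

For large $C$, the three probabilities sum to less than $1/2$. If no bad event occurs, all simulated answers agree with $f$, and the output contains at most $h$ elements of $O$. The algorithm thus succeeds with probability less than $1/2$, a contradiction. □
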